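# Cluster Assignment in Multi-Agent Systems: Short Proofs of the Sparsity Bounds

Claude

*Autonomous unpublished manuscript*

**Summary.** Sharf and Zelazo showed that any positive integers $r_1,\ldots,r_k$ are the orbit sizes of the automorphism group of a weakly connected directed graph, with opposite edges allowed. They also bounded the number of edges needed from above and below. We give a shorter, self-contained proof of this theorem, for the same construction and the same bounds. The orbits are separated by counting reachable vertices, which needs no case distinction and no induction. For $k\ge2$, we also derive their bound $(k-1)n^2/k^2$, where $n=\sum_i r_i$, by comparing the cluster sizes with their median. Finally, we correct their fault-tolerance statement, which can fail when a whole cluster is lost.

## 1 Introduction

In cluster agreement, the agents of a multi-agent system (MAS) must split into groups, each of which settles on a common output. For identical agents and controllers under suitable passivity assumptions, two agents have the same steady-state output whenever a symmetry of the interaction graph maps one to the other [3]. This leads to a combinatorial design problem: find a sparse, weakly connected directed graph whose automorphism group has orbits of given sizes.

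Sharf and Zelazo solved this problem in [1, Theorems 2 and 3], stated as a single theorem in the conference version [2, Theorem 2]. We call this result their *main theorem*. It consists of a lower bound on the number of edges, indexed by trees, and a construction with an upper bound, indexed by paths. The proofs in [1] and [2] are essentially the same, and we know of no other. In related work, Klickstein and Sorrentino [4] build symmetric undirected graphs from a given quotient by modular wiring. Martinez, Radice and Sorrentino [5] expand directed quotients to obtain prescribed balanced colorings.

We reprove the main theorem as Theorems 1 and 2 below. Its central step is to show that no unintended symmetry merges two clusters. In [1, 2] this is done by treating $k=1$ separately, making a reduction on the position of an auxiliary cycle, identifying an end cluster by its out-degree, and then identifying the other clusters one at a time. We replace all four steps with one observation: the number of reachable vertices strictly decreases from each cluster to the next. This is an instance of the classical fact that the orbits of a finite partially ordered set are antichains.

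The construction and its cyclic shift are due to [1, 2]. So is the double count behind the lower bound, from which we only remove the coprimality argument. We use no result of these papers in any proof.

We also treat the two further theorems of [1]. For $k\ge2$, the quadratic bound [1, Theorem 5] follows from a comparison with the median, in place of a constrained optimization argument split by parity. The robustness statement [1, Theorem 4] is false as printed for $k\ge3$, and we prove a corrected version. Neither result is needed for the main theorem.

Section 2 contains the one fact about symmetry that we use. Section 3 gives the proofs, Section 4 illustrates them, and Section 5 concludes.

**Notations.** Directed graphs $\mathcal G=(\mathbb V,\mathbb E)$ are finite, with no loops or repeated edges. Opposite edges $u\to v$ and $v\to u$ are allowed, since the construction of [1] produces such a pair when its smallest cluster has size two. A directed graph is *weakly connected* if it is connected when directions are ignored. We write $R(u)$ for the set of vertices reachable from $u$ by a directed path, including $u$ itself. The subgraph induced on $A\subseteq\mathbb V$ is $\mathcal G[A]$. Throughout, $r_1,\ldots,r_k$ are positive integers with sum $n$. Trees and paths $\mathcal T$ have vertex set $\{1,\ldots,k\}$, and paths are directed from one end to the other.

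## 2 Symmetries in Directed Networks

An *automorphism* of $\mathcal G$ is a permutation $\psi$ of $\mathbb V$ such that $u\to v$ is an edge exactly when $\psi(u)\to\psi(v)$ is. The automorphisms form a group $\mathrm{Aut}(\mathcal G)$. Its orbits partition $\mathbb V$, and we call them the *orbits of $\mathcal G$*.

**Proposition 1.** *If $v$ is reachable from $u$, but $u$ is not reachable from $v$, then $u$ and $v$ lie in different orbits.*

*Proof.* An automorphism $\psi$ maps $R(u)$ bijectively onto $R(\psi(u))$. Since $R(v)\subseteq R(u)\setminus\{u\}$, we have $|R(v)|<|R(u)|$, so $\psi(u)\ne v$. ∎

## 3 Cluster Assignment in MAS

The graphs to be designed are the following.

**Definition 1** ([1, 2]). A directed graph has *type* $\mathrm{OS}(r_1,\ldots,r_k)$ if it is weakly connected and has exactly $k$ orbits, of sizes $r_1,\ldots,r_k$.

### 3.1 Sparsity Bounds and the Construction of OS-type Graphs

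We begin with the lower bound.

**Theorem 1** ([1, Theorem 2]). *Every directed graph of type $\mathrm{OS}(r_1,\ldots,r_k)$ has at least*

$$m=\min_{\mathcal T\text{ tree}}\ \sum_{\{i,j\}\in\mathcal T}\operatorname{lcm}(r_i,r_j)$$

*edges.*

*Proof.* Let $V_1,\ldots,V_k$ be the orbits, with $|V_i|=r_i$. For $i\ne j$, let $e_{ij}$ count the edges between $V_i$ and $V_j$, in either direction. The automorphisms preserve $V_j$ and act transitively on $V_i$, so all vertices of $V_i$ meet equally many of these edges. Thus $r_i$ divides $e_{ij}$, and by symmetry so does $r_j$. Hence $e_{ij}\ge\operatorname{lcm}(r_i,r_j)$ whenever $e_{ij}>0$. By weak connectivity, the pairs with $e_{ij}>0$ contain a spanning tree of $\{1,\ldots,k\}$. Summing over that tree gives the bound. ∎

Next we restate [1, Algorithm 1]. We let the index $p$ run over all integers instead of a single period. The output is unchanged, but it now appears as a union of parallel paths and one cycle.

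> **Algorithm 1** (the construction of Sharf and Zelazo)
>
> **Input:** Sizes $r_1,\ldots,r_k$ and a path $\mathcal T$, with the clusters numbered so that $\mathcal T$ is $1\to2\to\cdots\to k$.
>
> 1. Take disjoint sets $V_j=\{v^j_p:p\in\mathbb Z\}$ for $j=1,\ldots,k$, where the lower index of $v^j_p$ is read modulo $r_j$.
> 2. For each $p\in\mathbb Z$, let $P_p$ be the path $v^1_p\to v^2_p\to\cdots\to v^k_p$.
> 3. Choose $s$ with $r_s=\min_i r_i$. Let $C$ be the cycle with edges $v^s_p\to v^s_{p+1}$, or the single vertex of $V_s$ if $r_s=1$.
>
> **Output:** The union $\mathcal G$ of $C$ and all the paths $P_p$.

Let $\delta$ be the number of edges of $C$. Thus $\delta=\min_i r_i$, except that $\delta=0$ when this minimum is $1$.

**Theorem 2** ([1, Theorem 3]). *For all positive integers $r_1,\ldots,r_k$ and every path $\mathcal T$, the output of Algorithm 1 has type $\mathrm{OS}(r_1,\ldots,r_k)$ and has exactly $\sum_{\{i,j\}\in\mathcal T}\operatorname{lcm}(r_i,r_j)+\delta$ edges. In particular, some graph of this type has at most*

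$$M=\min_{\mathcal T\text{ path}}\ \sum_{\{i,j\}\in\mathcal T}\operatorname{lcm}(r_i,r_j)+\min_i r_i$$

*edges.*

*Proof.* The paths $P_p$ and $P_q$ share their $j$-th edge exactly when both $r_j$ and $r_{j+1}$ divide $p-q$. So there are $\operatorname{lcm}(r_j,r_{j+1})$ edges from $V_j$ to $V_{j+1}$, which gives the count.

Every vertex lies on some $P_p$, and every $P_p$ meets $C$, so $\mathcal G$ is weakly connected.

The shift $v^j_p\mapsto v^j_{p+1}$ carries $P_p$ to $P_{p+1}$ and $C$ to itself. It is therefore an automorphism, and each $V_j$ lies within one orbit. No edge decreases the upper index, so Proposition 1 places the $k$ vertices of $P_0$ in $k$ different orbits. Hence the orbits are $V_1,\ldots,V_k$. ∎

This completes the proof of the main theorem.

**Remark 1.** The statement of [1, Theorem 3] has $\min_i r_i$ in place of $\delta$. Its proof gives the count above, because the algorithm omits the loop when $r_s=1$. If loops are admitted and this one is kept, our proof applies unchanged and gives the printed count in every case.

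Proposition 1 does not need a vertex of out-degree zero, so we are free to put a cycle on every cluster. At this cost, a minimum spanning tree can replace the optimal path, whose computation is a traveling salesman problem [1, Remark 2].

**Corollary 1.** *For all positive integers $r_1,\ldots,r_k$, some graph of type $\mathrm{OS}(r_1,\ldots,r_k)$ has at most $m+n$ edges.*

*Proof.* Give the pair $\{i,j\}$ weight $\operatorname{lcm}(r_i,r_j)$. If $r_i=r_j$ with $i\ne j$, then $\{i,j\}$ is a lightest edge at $j$, so it lies in some minimum spanning tree. Contracting it shows that deleting the index $j$ lowers $m$ by exactly $r_j$.

We may therefore build a tree $\mathcal T$ of weight $m$ as follows. Keep one index of each size, and take a rooted minimum spanning tree on the kept indices. From each kept index, hang a path through the other indices of the same size. Direct all edges away from the root. Any two indices of equal size are then joined by a directed path.

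On the sets $V_j$ of Algorithm 1, take the edges $v^i_p\to v^j_p$ for all $i\to j$ in $\mathcal T$ and all $p$. Add the cycle $v^j_p\to v^j_{p+1}$ on each $V_j$ with $r_j\ge2$. This graph is weakly connected and has at most $m+n$ edges, and the shift puts each $V_j$ within one orbit. The $V_j$ are its strongly connected components, so automorphisms permute them, and $V_i$ can share an orbit with $V_j$ only if $r_i=r_j$. For $i\ne j$, Proposition 1 applied to $v^i_0$ and $v^j_0$ rules this out. ∎

### 3.2 Robust OS-type Graphs

The failure of agents is modeled by passing to $\mathcal G[A]$, where $A$ is the set of survivors.

**Definition 2** ([1]). A graph of type $\mathrm{OS}(r_1,\ldots,r_k)$ with orbits $V_1,\ldots,V_k$ is *totally robust* if, for every $A\subseteq\mathbb V$, the orbits of $\mathcal G[A]$ are the nonempty sets $V_j\cap A$.

Let $k\ge2$, and number the clusters along a path $\mathcal T$. Algorithm 2 of [1] outputs the graph $\mathcal K_{\mathcal T}$ consisting of all edges from $V_j$ to $V_{j+1}$, for $1\le j<k$. It has $\sum_{\{i,j\}\in\mathcal T}r_ir_j$ edges.

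Theorem 4 of [1] asserts that $\mathcal K_{\mathcal T}$ is totally robust. This fails for every $k\ge3$. If only one vertex of $V_1$ and one of $V_3$ survive, they are both isolated and hence lie in one orbit. To repair the statement, one can either restrict the failures or add edges. For the second option, let $\mathcal K$ consist of all edges from $V_i$ to $V_j$, for all $i<j$.

**Theorem 3.** *Let $k\ge2$.*

*(i) For every path $\mathcal T$, the graph $\mathcal K_{\mathcal T}$ has type $\mathrm{OS}(r_1,\ldots,r_k)$. For every $A$, each nonempty $V_j\cap A$ lies within one orbit of $\mathcal K_{\mathcal T}[A]$. If $A$ meets every $V_j$, these sets are exactly the orbits.*

*(ii) The graph $\mathcal K$ is totally robust of type $\mathrm{OS}(r_1,\ldots,r_k)$. It has $\sum_{i<j}r_ir_j$ edges, the least possible number for a totally robust graph of this type.*

*Proof.* Both graphs are weakly connected, as consecutive clusters are completely joined. In either induced subgraph, every permutation preserving each $V_j\cap A$ is an automorphism, so each nonempty $V_j\cap A$ lies within one orbit.

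Choose one vertex from each nonempty $V_j\cap A$. In order of $j$, they form a directed path in $\mathcal K[A]$, and also in $\mathcal K_{\mathcal T}[A]$ if $A$ meets every cluster. No edge decreases $j$, so in these cases Proposition 1 places them in different orbits. Taking $A=\mathbb V$ gives the type of both graphs.

Finally, in a totally robust graph, any two vertices $u,v$ from different orbits must be adjacent. Otherwise they would share an orbit for $A=\{u,v\}$. ∎

It remains to bound the number of edges of $\mathcal K_{\mathcal T}$ in terms of $n$ and $k$. We now number the clusters by size.

**Theorem 4** ([1, Theorem 5]). *Let $k\ge2$ and $r_1\ge\cdots\ge r_k$, and let $\mathcal T$ be the path $1\to k\to2\to(k-1)\to\cdots$. Then the number of edges of $\mathcal K_{\mathcal T}$ satisfies*

$$\sum_{\{i,j\}\in\mathcal T}r_ir_j\le\frac{(k-1)n^2}{k^2}.$$

*Proof.* The path ends at $c=\lfloor k/2\rfloor+1$. Put $\mu=r_c$. At least half of the sizes are at most $\mu$, and the rest are at most $r_1$, so $r_1+\mu\ge2n/k$.

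Each edge $\{i,j\}$ of $\mathcal T$ joins an index at most $c$ to an index at least $c$. Hence $(r_i-\mu)(r_j-\mu)\le0$, that is, $r_ir_j\le\mu(r_i+r_j)-\mu^2$. Every index lies on two edges, except for the endpoints $1$ and $c$, which lie on one. Summing over the edges gives

$$\sum_{\{i,j\}\in\mathcal T}r_ir_j\ \le\ \mu(2n-r_1-\mu)-(k-1)\mu^2\ \le\ (k-1)\,\mu\Big(\frac{2n}{k}-\mu\Big)\ \le\ (k-1)\frac{n^2}{k^2},$$

where the last step is $(\mu-n/k)^2\ge0$. ∎

**Remark 2.** Equality holds when all sizes are equal. The assumption $k\ge2$ is not stated in [1], but it is necessary: for $k=1$ their algorithm returns a complete graph, while the bound is zero. Summing products of differences of known sign is the standard device behind Chebyshev's sum inequality [6]. For other results on arranging numbers to control sums of adjacent products, see [7, 8].

## 4 Numerical Example

Take the example of [1] with sizes $4,2,1,3$ along the path. Algorithm 1 gives $4+2+3=9$ edges, with $\delta=0$. The values of $|R(v)|$ on the four clusters are $6,5,4,1$, so no automorphism moves a vertex to another cluster.

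For sizes $3,2,4$ along the path, the cycle lies in the middle cluster and the graph has $6+4+2=12$ edges. The values of $|R(v)|$ are $7,6,1$, and they separate the clusters in the same way.

## 5 Conclusions

The main theorem of Sharf and Zelazo follows from three elementary facts. The number of edges between two orbits is a multiple of both orbit sizes, a cyclic shift is transitive on each cluster, and the number of reachable vertices separates the clusters. The last fact also gives a spanning-tree construction with at most $m+n$ edges and, for $k\ge2$, a corrected robustness theorem. For $k\ge2$, the quadratic bound follows from a comparison with the median. We have not determined the exact minimum number of edges of an OS-type graph for general sizes.

## References

[1] M. Sharf and D. Zelazo, *Cluster assignment in multi-agent systems: sparsity bounds and fault tolerance*, arXiv:2211.01316, 2022.

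[2] M. Sharf and D. Zelazo, *Cluster assignment in multi-agent systems*, Proc. 13th Asian Control Conference, 2022, 947–952; arXiv:2203.06642.

[3] M. Sharf and D. Zelazo, *Symmetry-induced clustering in multi-agent systems using network optimization and passivity*, Proc. 27th Mediterranean Conference on Control and Automation, 2019, 19–24; arXiv:1902.03410.

[4] I. Klickstein and F. Sorrentino, *Generating graphs with symmetry*, IEEE Transactions on Network Science and Engineering 6(4), 836–843; arXiv:1808.05166.

[5] J. Martinez, T. Radice and F. Sorrentino, *Constructing directed networks with a desired minimum balanced coloring*, arXiv:2510.27488, 2025.

[6] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[7] M. Javaheri, *A new arrangement inequality*, Journal of Inequalities in Pure and Applied Mathematics 7(5), Article 162, 2006.

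[8] C. Chen et al., *From a voucher puzzle to extremal sums of adjacent products*, arXiv:2606.16775, 2026.
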